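# The path algorithm for the Fused Lasso Signal Approximator need not terminate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Lasso Signal Approximator denoises data on a graph by penalizing differences of neighboring coefficients. Hoefling's algorithm follows its solution path by solving a sequence of maximum flow problems, and it allows any maximum flow to be used. We show that the choice matters. Throughout, arithmetic is exact and each flow is computed from scratch. With shortest augmenting paths, or with relabel-to-front push-relabel in row-by-row order, the algorithm runs forever on an open set of images. For a bounded square image with $n$ pixels and Gaussian noise, it terminates with probability $e^{-\Omega(n)}$. On general unweighted graphs and with shortest augmenting paths, termination is undecidable, and no computable function of $n$ bounds the length of the terminating runs. This holds even for paths with only three breakpoints. On the other hand, a suitable minimum cost flow needs only polynomially many iterations per breakpoint.

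## 1 Introduction

Many penalized regression procedures have solutions that are piecewise linear in the penalty parameter, so that all of them can be found by moving from one breakpoint to the next. The best known example is the LARS algorithm for the Lasso (Efron et al., 2004). For the Fused Lasso of Tibshirani et al. (2005), such an algorithm was given by Hoefling (2010). It treats the Fused Lasso Signal Approximator (FLSA), with loss function

$$
\frac12\sum_{k\in V}(y_k-\beta_k)^2+\lambda\sum_{\{k,l\}\in E}|\beta_k-\beta_l| .
$$

Here $\mathcal G=(V,E)$ is a connected graph with $n$ nodes and $m$ edges. We omit the penalty on $\sum_k|\beta_k|$, which can be added afterwards by soft-thresholding (Friedman et al., 2007).

If $\mathcal G$ is a chain, the algorithm takes $O(n\log n)$ operations. On other graphs, sets of fused variables can split. To detect this, the algorithm maintains subgradients whose slopes come from a maximum flow problem. It stops at every breakpoint and also at every *violation time*, where a subgradient reaches its bound and a new flow is needed. Hoefling shows that every step has positive length and concludes that the entire path is obtained. In this article we ask how far the complexity guarantee for chains extends to this general algorithm.

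Earlier lower bounds for path algorithms rest on long paths. There can be exponentially many breakpoints for the support vector machine (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012), and quadratically many for the weighted FLSA on a chain (Bento et al., 2018). The dual path algorithm of Tibshirani and Taylor (2011), a different method for the FLSA, takes at most $3^m$ steps (see Arnold and Tibshirani, 2016). We know of no earlier bound on the number of violation times. We will see that with standard flow routines this number can be infinite, and that for shortest augmenting paths it has no computable bound even when it is finite.

The underlying effect is the zigzagging of feasible direction methods (Zoutendijk, 1960; Wolfe, 1972). It differs from the failure of Ford and Fulkerson's method on irrational capacities (see Zwick, 1995): all flow problems that we construct have integer data and are solved in polynomial time. Simulating a machine by a motion with piecewise constant velocity goes back to Asarin et al. (1995), and compressing the simulation into finite time to Asarin and Maler (1998). The closest result of this kind is due to Gamarnik and Katz (2010), who treat reflected motion in an orthant. In those works the velocities can be chosen by the designer. Here they have to be the output of a given flow routine on an unweighted graph.

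Section 2 describes the algorithm. In Section 3 we show that it can fail on two-dimensional grids, and in Section 4 that it can simulate any counter machine. Section 5 gives a choice of flow that repairs it, and Section 6 discusses the results. All proofs are in the Supplement.

## 2 The path algorithm

### 2.1 Sets of fused variables

The minimizer $\beta(\lambda)$ is continuous and piecewise linear with finitely many pieces (Tibshirani and Taylor, 2011). An *arc* is an edge with a direction. All functions on arcs that we call $\tau$, $f$ or $g$ change sign when the arc is reversed. A vector $\beta$ is optimal if and only if there is a $\tau$ with

$$
\beta_k-y_k+\sum_{l:\{k,l\}\in E}\tau_{kl}=0,\qquad |\tau_{kl}|\le\lambda,\qquad \tau_{kl}=\lambda\ \text{ if }\beta_k>\beta_l. \tag{1}
$$

The *slack* of an arc $a$ is $x_a=\lambda-\tau_a$, and $a$ is *tight* if $x_a=0$.

The *fused sets* at $\lambda$ are the maximal connected sets on which the coefficients agree throughout some interval $[\lambda,\lambda+\varepsilon)$. For a node $k$ in a fused set $F$, let $b_k$ be the number of its neighbors outside $F$ with a larger coefficient, minus the number with a smaller one. The *push* on $k$ is

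$$
p_k=b_k-\frac1{|F|}\sum_{l\in F}b_l .
$$

Fused sets and pushes are constant between breakpoints (Hoefling, 2010, Sections 3.1 and 3.2).

### 2.2 The maximum flow problem

Let $T$ be the set of tight arcs inside $F$. For (1) to remain true as $\lambda$ increases, the slopes $f=\partial\tau/\partial\lambda$ inside $F$ have to satisfy

$$
\sum_{l\in F:\{k,l\}\in E}f_{kl}=p_k\quad\text{for }k\in F, \tag{2}
$$

$$
f_a\le 1\quad\text{for }a\in T. \tag{3}
$$

To find them, join a source to every node with $p_k>0$ and every node with $p_k<0$ to a sink, with capacities $|p_k|$. Tight arcs get capacity 1 and all other arcs inside $F$ get infinite capacity. If $F$ is a fused set, every maximum flow solves (2) and (3).

The algorithm starts at $\lambda=0$ with $\tau=0$. It computes a flow for each fused set and lets $\tau$ move with these slopes, so that

$$
\partial x_a/\partial\lambda=1-f_a. \tag{4}
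$$

An *iteration* ends at the next breakpoint or the next *violation time*, at which an arc with $f_a>1$ becomes tight. New flows are then computed for the sets concerned. Our results hold whether or not the flows of the other sets are recomputed as well. The algorithm terminates when only one set is left.

We assume exact arithmetic. We also grant the algorithm the correct fused sets at every $\lambda$ it reaches, including in the case of ties. Finding them is the task of the fusing and splitting procedure in Section 3.2.4 of Hoefling (2010), and we do not count its steps.

### 2.3 Flow routines

For the flow problem, Hoefling refers to Cormen et al. (2001). We consider both kinds of routine described there, each started from scratch.

A *shortest augmenting path routine* starts with the zero flow. It repeatedly sends as much as possible along a residual path from source to sink with the fewest edges, breaking ties in any way. The algorithms of Edmonds and Karp (1972) and Dinic (1970) are of this kind.

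*Relabel-to-front* is the push-relabel routine in Section 26.5 of Cormen et al. (2001). It saturates the source edges, gives the source height $|F|+2$ and all other nodes height 0, and then goes through a list of the nodes of $F$. A node with excess resumes the scan of its neighbors. It pushes as much as possible along each residual arc to a node exactly one unit lower, until its excess is gone. If the scan ends first, the node is raised to one unit above its lowest residual neighbor and scans again. A node that was raised moves to the front of the list, and the routine continues with its successor.

On a grid we use *row-by-row order*. The node list is initially in reading order, and neighbors are scanned in the order source or sink, up, left, right, down.

## 3 Two-dimensional Fused Lasso Signal Approximator

### 3.1 Traps

Suppose that a fused set has to split along two arcs $a$ and $b$. Then both must be tight at the same moment. If the routine always loosens one of them while it tightens the other, that moment is never reached. The following definition makes this precise.

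**Definition 1.** Let $F$ be a finite connected set of pixels in $\mathbb Z^2$ whose only cycle is a $2\times2$ block. Give every outside neighbor $l$ of $F$ a sign $\chi_l=\pm1$, and let $p_k$ be the sum of the signs next to $k\in F$. Deleting two opposite edges of the block leaves two components $U$ and $F\setminus U$. Let $a,b$ be these edges, directed away from $U$. This pattern is a *trap* for a flow routine if the following hold.

1. $\sum_{k\in F}p_k=0$ and $\sum_{k\in U}p_k=4$.
2. Every solution of (2) with $f_a,f_b\ge1$ has $|f|\le5$ on all arcs.
3. There is a pixel $z\in F$ with $p_z=-1$ and only one neighbor in $F$. We write $e$ for the arc from $z$ to that neighbor.
4. Whenever $T\subseteq\{a,b,e\}$ and $T$ does not contain both $a$ and $b$, the routine returns a flow with $\min(f_a,f_b)<1$.

The pixel $z$ allows us to make $F$ form only shortly before it splits. As a result, we do not need to know anything about the earlier iterations.

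**Proposition 1.** *Assume that a grid contains a trap $F$ for the routine in use, together with its outside neighbors. There is a nonempty open set of values of $y$ on these pixels for which the algorithm performs infinitely many iterations with $\lambda<1.01$, whatever the values of $y$ on the other pixels.*

### 3.2 Two examples

**Pattern A.** The set $F$ consists of a row of 22 pixels $u_{11},\dots,u_1,w_1,\dots,w_{11}$, together with the pixels $u'$ below $u_1$ and $w'$ below $w_1$. In the left half, the sign is $+$ above every $u_i$ and below $u_2$ and $u_3$, and it is $-$ at all other outside neighbors. The right half is the mirror image with opposite signs. The nonzero pushes on the left are

$$
p_{u_1}=1,\qquad p_{u_2}=p_{u_3}=2,\qquad p_{u_{11}}=-1,
$$

and those on the right are their negatives. We take $a=(u_1,w_1)$, $b=(u',w')$ and $z=u_{11}$.

**Pattern B.** The set $F=\{v_1,\dots,v_9\}$ and the signs are

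$$
\begin{array}{ccccc}
 &+& & & \\
+&v_1&+& & \\
+&v_2&+& & \\
+&v_3&-&-& \\
+&v_4&v_5&v_6&-\\
-&v_7&v_8&-& \\
-&v_9&+& & \\
 &-& & &
\end{array}
$$

The pushes on $v_1,\dots,v_9$ are $3,2,0,1,-1,-3,-1,0,-1$. We take $a=(v_4,v_5)$, $b=(v_7,v_8)$ and $z=v_9$.

**Proposition 2.** *Pattern A is a trap for every shortest augmenting path routine. Pattern B is a trap for relabel-to-front in row-by-row order.*

Since a trap acts locally, one occurrence anywhere in an image is enough.

**Theorem 1.** *Let $\mathcal G$ be a square grid with $n$ pixels. Let the flows be computed by a shortest augmenting path routine or by relabel-to-front in row-by-row order.*

1. *There is a nonempty open set $O\subset\mathbb R^{24\times24}$ such that the algorithm does not terminate if some $24\times24$ window of $y$ lies in $O$.*
2. *If the $y_k\sim N(\mu_k,\sigma^2)$ are independent, with $|\mu_k|\le M$ and $\sigma>0$, the algorithm terminates with probability at most*
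$$
(1-\varepsilon)^{\lfloor\sqrt n/24\rfloor^2},
$$
*where $\varepsilon>0$ depends only on $M$ and $\sigma$.*

Our value of $\varepsilon$ is extremely small. The second statement is therefore asymptotic and does not estimate the failure rate for images of practical size.

## 4 General Fused Lasso Signal Approximator

One could still hope to recognize the inputs on which the algorithm fails, or to bound its running time on all others. We now show that for shortest augmenting paths on general graphs, neither is possible.

### 4.1 Prescribing the flows

The first step is that the reaction of the routine to a single tight arc can be prescribed almost arbitrarily.

**Proposition 3.** *Let $R$ be a $J\times J$ integer matrix with nonnegative diagonal. One can construct a connected graph $H$, integer pushes $p$ with sum zero, and arcs $a_j=(u_j,w_j)$, $j=1,\dots,J$, with the following properties.*

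1. *The $2J$ ends of these arcs are distinct, and no other edge joins two of them.*
2. *If $a_i$ is the only tight arc, every shortest augmenting path routine returns a solution of (2) and (3) with $f_{a_j}=1-R_{ji}$ for all $j$ and $|f|\le2$ on all other edges.*
3. *There is a solution $g$ of (2) with $g_{a_j}=1$ for all $j$ and $|g|\le 2$ on all other edges.*

The condition on the diagonal is necessary because of (3). By (4), the vector $x\in\mathbb R^J$ of slacks of $a_1,\dots,a_J$ then obeys a simple rule. When $x_i$ is its only zero coordinate, $x$ moves with velocity equal to the $i$-th column of $R$, until some coordinate decreases to zero. We call this a *move*.

### 4.2 Counter machines

A two-counter machine has finitely many states and two counters $\kappa_1,\kappa_2$, both initially zero. Each state $q$ carries one of three instructions:

- *Increment:* add 1 to $\kappa_r$ and go to state $q'$.
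- *Test:* if $\kappa_r>0$, subtract 1 and go to $q'$; otherwise go to $q''$.
- *Halt.*

It is undecidable whether such a machine halts (Minsky, 1967).

**Proposition 4.** *From a two-counter machine one can compute an integer matrix $R$ with nonnegative diagonal and a vector $x^0\in\{0,\dots,4\}^J$ with exactly one zero coordinate, such that the moves starting from $x^0$ have the following properties.*

1. *Every completed move ends with exactly one zero coordinate, and all coordinates stay in $[0,6]$.*
2. *The completed moves have total duration at most 18.*
3. *If the machine does not halt, there are infinitely many moves. If it halts after executing $t$ instructions, the velocity becomes zero after a finite number of moves, and this number is at least $t$.*

### 4.3 The dataset

It remains to find data that lead the algorithm to the slacks $x^0$. Take $R$ and $x^0$ from Proposition 4, and $H$ and $p$ from Proposition 3. Define a second vector of pushes by $p'_{u_j}=-p'_{w_j}=50-x^0_j$ for $j=1,\dots,J$, and $p'=0$ elsewhere.

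Set $y=0$ on $H$. Obtain $\mathcal G$ by attaching new leaves to each node $k$ of $H$ as follows.

| Number of leaves | Value of $y$ at these leaves |
|---|---|
| $\lvert p'_k\rvert$ | $-49\,\mathrm{sign}(p'_k)$ |
| $\lvert p'_k-p_k\rvert$ | $50\,\mathrm{sign}(p'_k-p_k)$ |
| $\lvert p_k\rvert$ | $70\,\mathrm{sign}(p_k)$ |

A leaf $l$ will push on its neighbor until it is fused with $H$ at $\lambda=|y_l|$. The pushes on $H$ will therefore be

$$
0\ \text{ on }[0,49),\qquad p'\ \text{ on }[49,50),\qquad p\ \text{ on }[50,70). \tag{5}
$$

**Theorem 2.** *For every two-counter machine, the data $y\in\{0,\pm49,\pm50,\pm70\}^n$ constructed above have the solution path*

$$
\beta_k(\lambda)=\mathrm{sign}(y_k)\,(|y_k|-\lambda)^+,
$$

*which has three breakpoints. With any shortest augmenting path routine, the algorithm terminates if and only if the machine halts. If the machine halts after $t$ instructions, the algorithm takes at least $t$ iterations.*

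*In particular, for these routines termination is undecidable, and no computable function of $n$ bounds the number of iterations on the inputs where the algorithm terminates.*

## 5 A flow that guarantees termination

Theorems 1 and 2 cannot be extended to all flow routines. Violations are caused only by flows larger than 1, which suggests the following choice. A *least overflow* solution of (2) and (3) is one that minimizes

$$
\sum_{\{k,l\}\in E;\ k,l\in F}\big(|f_{kl}|-1\big)^+ . \tag{6}
$$

This is a minimum cost flow problem and can be solved in polynomial time. It uses only the network of Section 2.2, so the rest of the algorithm stays the same.

**Theorem 3.** *If every flow is a least overflow solution, there are at most $n^2m^2$ violation times on each linear segment of the path. The algorithm then terminates for every connected graph and every $y$. For a path with $B$ breakpoints, it takes at most $B(n^2m^2+1)$ iterations.*

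The proof divides the flow computations into phases according to the optimal value of (6). This follows the pattern of Edmonds and Karp (1972) and of the analysis of steepest descent augmentation by De Loera et al. (2015). We do not claim that the bound is sharp.

## 6 Conclusion

We have shown that the complexity guarantee for the one-dimensional FLSA has no counterpart for the general path algorithm as long as the maximum flow is left unspecified. Each step is correct and has positive length, but the steps can accumulate at a finite value of $\lambda$. With shortest augmenting paths, they can carry out an arbitrary computation inside a single linear segment. Asking for a flow of least overflow removes both problems.

Our lower bounds concern the published algorithm with the routines of Section 2.3. They make no statement about particular software, which may use tolerances, warm starts or other safeguards. It would be interesting to know whether warm starts alone ensure termination, and to find the smallest number of violation times that a flow routine can guarantee.

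---

# Supplement

## S1 Two-dimensional FLSA

### S1.1 Proof of Proposition 1

Define $\tau^\circ$ inside $F$ by $\tau^\circ_a=\tau^\circ_b=1$, $\tau^\circ_e=0.9$ and zero on all other edges. Set

$$
y^\circ_k=\sum_{l\in F}\tau^\circ_{kl}-p_k\quad(k\in F),\qquad y^\circ_l=20\chi_l\quad(l\text{ an outside neighbor}).
$$

Sums of this kind run over neighbors of $k$. Note that $|y^\circ_k|\le4.9$ on $F$. Let $y$ be close to $y^\circ$ on these pixels and arbitrary elsewhere.

**Reduction to $F$.** By (1), every pixel has $|\beta_k-y_k|\le4\lambda$. For $\lambda\le3/2$ we thus have $|\beta_k|<11$ on $F$ and $\chi_l\beta_l>13$ at the outside neighbors. In particular, the algorithm cannot terminate in this range, to which we now restrict $\lambda$.

Every arc $(k,l)$ leaving $F$ has $\tau_{kl}=-\chi_l\lambda$. Hence $\beta$ restricted to $F$ is the FLSA solution on $F$ for the data $y+\lambda p$. Let $\bar y$ be the mean of $y$ over $F$. Then $\beta$ is constant on $F$ if and only if there is a $\tau$ inside $F$ with $|\tau|\le\lambda$ and

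$$
\sum_{l\in F}\tau_{kl}=y_k-\bar y+\lambda p_k\qquad(k\in F). \tag{7}
$$

Summing (7) over $U$, and taking (7) at $z$, gives

$$
x_a+x_b=2(\lambda^*-\lambda),\qquad x_e=2(\lambda-\lambda^0), \tag{8}
$$

where

$$
\lambda^*=-\tfrac12\sum_{k\in U}(y_k-\bar y),\qquad \lambda^0=\tfrac12(y_z-\bar y).
$$

Deleting $a$ and $b$ leaves two trees. So at $\lambda^*$, equation (7) has a unique solution $\tau^*$ with $\tau^*_a=\tau^*_b=\lambda^*$. The quantities $\lambda^*,\lambda^0,\tau^*$ depend continuously on $y$, and at $y^\circ$ they equal $1$, $0.95$ and $\tau^\circ$. We choose the open neighborhood of $y^\circ$ so small that all of them are within less than $0.01$ of these values. Then $0<\lambda^*-\lambda^0<0.07$.

**The interval on which $F$ is fused.** Let $f$ be any solution of (2) with $f_a,f_b\ge1$. Such solutions exist, for instance with $f_a=f_b=2$. For $\lambda\in[\lambda^0,\lambda^*]$ consider

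$$
\tau=\tau^*-(\lambda^*-\lambda)f. \tag{9}
$$

This solves (7). By condition 2 of Definition 1, it differs from $\tau^\circ$ by at most $0.36$ on every arc. Since $\lambda>0.94$, all arcs other than $a,b,e$, including the reverses of these three, have positive slack. The slacks of $a$ and $b$ are nonnegative because $f_a,f_b\ge1$, and that of $e$ is nonnegative by (8).

So $\beta$ is constant on $F$ for $\lambda\in[\lambda^0,\lambda^*]$. By (8), it is not constant for any other $\lambda\le3/2$. Thus $F$ becomes a fused set at $\lambda^0$ and remains one until $\lambda^*$.

**The last flow.** Assume that the algorithm reaches $\lambda^*$ in finitely many iterations. Let $\lambda'\in[\lambda^0,\lambda^*)$ be the last value at which it computes a flow for $F$, and let $f$ be this flow. By (8), both $x_a$ and $x_b$ vanish at $\lambda^*$. They are nonnegative at $\lambda'$, so (4) gives $f_a,f_b\ge1$.

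The algorithm's $\tau$ at $\lambda'$ is therefore given by (9), and its tight arcs are among $a,b,e$. By (8), $a$ and $b$ are not both tight at $\lambda'$. Condition 4 of Definition 1 now gives $\min(f_a,f_b)<1$, a contradiction. ∎

### S1.2 Proof of Proposition 2

Conditions 1 and 3 can be read off from the pushes. For condition 2, note that $f_a+f_b=4$, so both lie in $[1,3]$. In Pattern A, the other two edges of the block carry $f_b$ and all remaining edges carry at most 3. In Pattern B, they carry $6-f_a$ and $f_b$, and all remaining edges carry at most 5.

It remains to check condition 4. The arc $e$ is not used in any of the runs below, so it does not matter whether it is tight.

**Pattern A.** We measure path lengths without the source and sink edges. Five units are supplied at $u_1,u_2,u_3$ and five are demanded at $w_1,w_2,w_3$. Any two such nodes on opposite sides are joined by a path of length at most 5 through $a$, and by a path two edges longer through $b$. One of these two paths has infinite capacity. An augmenting path that starts at $w_{11}$ or ends at $u_{11}$ has length at least 8. So these five units are routed first.

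If $a\notin T$, all five cross $a$. If $a\in T$, one crosses $a$ and four cross $b$. The last unit then travels along the row from $w_{11}$ to $u_{11}$, against the direction of $a$. Hence $(f_a,f_b)=(4,0)$ if $a\notin T$, and $(f_a,f_b)=(0,4)$ if $a\in T$.

**Pattern B.** Write $v[h]\xrightarrow{c}v'$ if node $v$, while at height $h$, pushes $c$ units to $v'$. Pushes to the sink are not shown. Each node with $p_k<0$ rises to height 1 and saturates its sink edge when it is first processed with excess. Every run begins with

$$
v_1[1]\xrightarrow{3}v_2[1]\xrightarrow{5}v_3[1]\xrightarrow{5}v_4 ,
$$

after which $v_4$ holds all six units.

If $a\notin T$, only one node has excess at a time, and the run continues with

$$
v_4[1]\xrightarrow{6}v_5[1]\xrightarrow{5}v_6[2]\xrightarrow{2}v_5[1]\xrightarrow{2}v_8[1]\xrightarrow{2}v_7[1]\xrightarrow{1}v_9 .
$$

Thus $(f_a,f_b)=(6,-2)$, whether or not $b$ is tight.

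If $a\in T$, then $b\notin T$. Now $v_4$, at height 1, pushes one unit to $v_5$ and five to $v_7$. Node $v_5$ precedes $v_7$ in the list, so it rises to height 1 and passes its unit to the sink. From then on only one node has excess at a time, and we get

$$
v_7[1]\xrightarrow{4}v_8[2]\xrightarrow{4}v_5[1]\xrightarrow{4}v_6[2]\xrightarrow{1}v_5[2]\xrightarrow{1}v_4 .
$$

The remaining unit follows

$$
v_4[2]\to v_3[2]\to v_2[2]\to v_1[3]\to v_2[3]\to v_3[3]\to v_4[2]\to v_7[1]\to v_9 .
$$

Thus $(f_a,f_b)=(0,4)$. ∎

### S1.3 Proof of Theorem 1

Each pattern, with its outside neighbors, fits into a $24\times24$ window. The first statement therefore follows from Propositions 1 and 2.

The probability that a given window lies in $O$ is positive and continuous in the means. By compactness, it is at least some $\varepsilon(M,\sigma)>0$. The grid contains $\lfloor\sqrt n/24\rfloor^2$ disjoint windows, and these are independent. ∎

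## S2 General FLSA

### S2.1 Proof of Proposition 3

We build cycles on which the routine matches supplies to demands greedily, and where blocking one edge switches it to the complementary matching. The idea is related to the bad examples for greedy matching of Reingold and Tarjan (1981).

**Construction.** For $1\le j,h\le J$ put $\gamma_{jh}=R_{jh}-\delta_{jh}$, where $\delta$ is the Kronecker symbol. Choose $\gamma_{j0}$ such that

$$
\sum_{h=0}^J\gamma_{jh}=-1. \tag{10}
$$

Let $K=\sum_{j,h}|\gamma_{jh}|$, including $h=0$, and let $N=6K+4$.

A *ring* is a cycle made of $2N-2$ paths, called *links*, whose lengths in cyclic order are

$$
1,2,\dots,N-1,N,N-1,\dots,3,2 .
$$

The nodes where two links meet are *terminals*. A terminal between links of lengths $\rho$ and $\rho+1$ has *rank* $\rho$. The terminals receive pushes of alternating signs, of absolute value 2 at rank 1 and of absolute value 1 otherwise. All other nodes have push zero. Each link is directed from its positive to its negative end. Every terminal is an end of one link of odd length and one of even length.

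Take rings numbered $0,\dots,J$. The link of length 1 in ring $h$ is called its *register* and is denoted by $a_h=(u_h,w_h)$.

For each $j\ge1$ and $h\ge0$, choose $|\gamma_{jh}|$ odd links of ring $h$ and identify the middle edge of each with $a_j$. The link runs through $a_j$ forwards if $\gamma_{jh}>0$ and backwards if $\gamma_{jh}<0$. We choose these $K$ *glued* links to have the distinct lengths $7,13,\dots,6K+1$, with all backward links shorter than all forward links. A glued link consists of a register and two *halves* of equal length. The halves have length at least 3, and those of different links differ in length by at least 3.

Finally, join $u_0$ to every other $u_j$ by a new path of length $N+1$ with zero pushes in its interior. The result is the connected graph $H$, and property 1 holds.

For property 3, let $g$ send two units along every register and one unit along every other odd link. This solves (2), and by (10) we have $g_{a_j}=2+\sum_h\gamma_{jh}=1$ for $j\ge1$.

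**Short paths.** We claim that for $2\le d\le N$, every simple path of length at most $d$ between two terminals of rank at least $d-1$ is a link.

Cut such a path at all terminals on it. The pieces are registers, unglued links of length at least 2, and halves. Registers are pairwise disjoint, so the claim holds for $d=2$.

Let $d\ge3$. Then neither end of the path has rank 1, and the first and last pieces belong to links of length at least $d-1$. If one of these pieces is a whole link, at most one edge remains. That edge would be a register, and the path would have an end of rank 1. So the path is this link.

Otherwise, the first and last pieces are two different halves, of lengths $L\le L'$ with $2L+1\ge d-1$. If they belonged to different links, we would have $L+L'\ge2L+3>d$. So they are the halves of one link. The rest of the path joins the ends of the register in this link and has at most two edges. By the case $d=2$, it is that register. This proves the claim.

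**The run of the routine.** Let $a_i$, with $i\ge1$, be the only tight arc. The shortest augmenting paths are at first the registers. So the routine sends one unit along $a_i$ and two along every other register.

Call the even links of ring $i$, and the odd links of length at least 3 in all other rings, *selected*. Call a terminal *live* if it has supply or demand left. At this point, each live terminal has one unit left and is an end of exactly one selected link, and all ends of selected links are live. If one unit is sent along every selected link, the resulting flow solves (2), and by (10)

$$
f_{a_j}=2-\delta_{ij}+\sum_{h\ne i}\gamma_{jh}=1-\delta_{ij}-\gamma_{ji}=1-R_{ji}\qquad(j\ge1). \tag{11}
$$

All other edges then carry at most 2. It is therefore enough to show that the routine uses exactly the selected links, in order of length.

Assume that it has done so up to now, and let $d$ be the length of a shortest unused selected link. The live terminals are the ends of the unused selected links, so they have rank at least $d-1$.

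First, every unused selected link of length $d$ is an augmenting path. The only arc of finite capacity inside $H$ is $a_i$, so we need only consider a link that crosses $a_i$ forwards. In that case all selected backward links are shorter and have already been used. The remaining selected links can only increase the flow on $a_i$, and by (11) they bring it to $1-R_{ii}\le1$. So there is room for the unit.

Second, there is no other augmenting path of length at most $d$. By the claim, such a path is a link with two live ends. It is not a register: only $a_i$ can have live ends, this requires $d=2$, and then $a_i$ is still saturated. A link of length $\ell$ with $2\le\ell\le d$ has an end whose other link has length $\ell-1<d$. This end is live only if the link of length $\ell$ is itself selected and unused, and then $\ell=d$.

The next augmentation therefore sends one unit along an unused selected link of length $d$. This completes the induction and proves property 2. ∎

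### S2.2 Proof of Proposition 4

We first simulate the machine by moving liquid between tanks, and then turn the contents of the tanks into slacks.

**Tanks.** There are tanks $X_1,X_2,Y_1,Y_2$, and two tanks $q,\hat q$ for every state $q$. We identify each tank with a unit vector and write $\xi$ for the vector of contents. The configuration $(q,\kappa_1,\kappa_2)$ is represented *at scale* $\theta$ by

$$
\xi=\theta\,\big(2q+(2\kappa_1+1)X_1+(2\kappa_2+1)X_2\big).
$$

We start with the initial configuration at scale 1.

The following table lists distinct three-element sets of tanks, called *modes*, and their velocities. When the set of nonempty tanks is a mode, $\xi$ moves with the corresponding velocity until a tank becomes empty.

| State $q$ | Mode | Velocity |
|---|---|---|
| halt | $\{q,X_1,X_2\}$ | $0$ |
| increment | $\{q,X_1,X_2\}$ | $-q+\hat q'+X_r$ |
| test | $\{q,X_1,X_2\}$ | $-q+\hat q'-X_r$ |
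| test | $\{q,\hat q',X_{3-r}\}$ | $-q-\hat q'+2\hat q''+X_r$ |
| any | $\{\hat q,X_1,X_2\}$ | $-2X_1+Y_1$ |
| any | $\{\hat q,Y_1,X_2\}$ | $-2X_2+Y_2$ |
| any | $\{\hat q,Y_1,Y_2\}$ | $-2\hat q+q$ |
| any | $\{q,Y_1,Y_2\}$ | $-Y_1+X_1$ |
| any | $\{q,X_1,Y_2\}$ | $-Y_2+X_2$ |

Consider a configuration at scale $\theta$. For an increment, or a test with $\kappa_r>0$, tank $q$ is the first to become empty, after time $2\theta$. Then $\hat q'$ holds $2\theta$, and $X_r$ has gained or lost $2\theta$ as required.

For a test with $\kappa_r=0$, tank $X_r$ becomes empty after time $\theta$. At that moment $q$ and $\hat q'$ hold $\theta$ each. The fourth row applies for a further time $\theta$. It ends in the mode $\{\hat q'',X_1,X_2\}$, with $2\theta$ in $\hat q''$ and $\theta$ in $X_r$. This is also true if $q'=q''$.

In all cases, the last five rows then apply in turn for the new state. They produce the new configuration at scale $\theta/2$. In terms of the new counter values, the whole instruction takes time $(5+2\kappa_1+2\kappa_2)\theta$.

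Instruction number $t=0,1,\dots$ has $\theta=2^{-t}$ and ends with $\kappa_1+\kappa_2\le t+1$. The total time is therefore at most

$$
\sum_{t\ge0}(7+2t)2^{-t}=18 .
$$

During instruction $t$, the total content of the tanks is at most $(6+2t)2^{-t}\le6$.

**Slacks.** Number the modes $S_1,\dots,S_J$ and let $\omega_i$ be the velocity of $S_i$. With $\alpha$ ranging over the tanks, define

$$
x_j=\sum_{\alpha\notin S_j}\xi_\alpha,\qquad R_{ji}=\sum_{\alpha\notin S_j}(\omega_i)_\alpha .
$$

When $\xi$ has velocity $\omega_i$, the velocity of $x$ is the $i$-th column of $R$. All negative entries of $\omega_i$ lie in $S_i$, so $R_{ii}\ge0$.

We have $x_j=0$ if and only if all nonempty tanks belong to $S_j$. If the nonempty tanks form the mode $S_i$, then $x_i$ is the only zero coordinate, because all modes have three elements. Strictly between two consecutive modes at least four tanks are nonempty, so all coordinates are positive.

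Hence the moves of $x$ are exactly the steps of the tank system. The initial total content is 4, which gives $x^0\in\{0,\dots,4\}^J$, and all statements follow. ∎

### S2.3 Proof of Theorem 2

**The solution path.** Let $\beta$ be as stated. For a leaf $l$ attached to $k$, put $\tau_{lk}=\mathrm{sign}(y_l)\min(\lambda,|y_l|)$. This satisfies (1) at $l$ and on the edge $\{k,l\}$. The sum of these values over the leaves of $k$ has the slopes (5).

Inside $H$, define $\tau$ as follows.

- On $[0,49]$ it is zero.
- On $[49,50]$ it equals $(50-x^0_j)(\lambda-49)$ on $a_j$, for $j=1,\dots,J$, and zero on all other edges.
- On $[50,70]$ it has the slope $g$ of Proposition 3.
- After 70 it is constant.

The equations in (1) then hold on $H$. Moreover, $0\le\tau_{a_j}\le\lambda$ throughout. On the other edges of $H$, we have $\tau=0$ up to $\lambda=50$ and $|\tau|\le40$ afterwards. So $\beta$ is optimal.

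The only fused set with more than one node consists of $H$ and the leaves with $|y_l|\le\lambda$. Its pushes are given by (5) on $H$ and are zero on these leaves. The leaves therefore lie on no augmenting path and carry no flow, so we can ignore them.

**The run of the algorithm.** On $[0,49)$ all pushes vanish and the routine returns the zero flow. At $\lambda=49$ no arc of $H$ is tight. By property 1 of Proposition 3, the routine sends $50-x_j^0$ units along each $a_j$ and nothing else. No arc becomes tight before $\lambda=50$. At $\lambda=50$ the slacks of $a_1,\dots,a_J$ equal $x^0$, and $\tau=0$ on all other edges of $H$.

We now show by induction that the following iterations are the moves of Proposition 4. Suppose that $a_i$ is the only tight arc of $H$. By Proposition 3 and (4), the velocity of the slacks is the $i$-th column of $R$. The reverse of $a_j$ cannot become tight, since $\tau_{a_j}\ge\lambda-6>0$. No other edge of $H$ can become tight up to $\lambda=70$, since it has $|\tau|\le2(\lambda-50)\le40$. All completed moves end by $\lambda=68$, before the next breakpoint. So if the move is completed, its end is the next violation time, and again exactly one arc is tight.

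If the machine does not halt, there are infinitely many iterations with $\lambda\le68$. If it halts after $t$ instructions, the slacks become constant after finitely many iterations, and after at least $t$. The next iteration then reaches $\lambda=70$, where all nodes are fused and the algorithm terminates.

The pair $(\mathcal G,y)$ is computable from the machine, so termination is undecidable. A computable bound on the number of iterations in terms of $n$ would give a computable bound on $t$, which would also decide the halting problem. ∎

## S3 Proof of Theorem 3

Fix a linear segment of the path and a fused set $F$ with $m_F$ inner edges. Its pushes are constant on the segment. Let $W(T)$ be the minimum of (6) subject to (2) and (3).

**Duality.** Call $\pi\in\mathbb R^F$ *admissible* for $T$ if $\pi_k-\pi_l\le1$ for every arc $(k,l)\notin T$ inside $F$. Put

$$
D(\pi)=\sum_{k\in F}p_k\pi_k-\sum_{\{k,l\}\in E;\ k,l\in F}|\pi_k-\pi_l| .
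$$

Maximizing $D$ over admissible $\pi$ is the linear programming dual of our minimum cost flow problem. The maximum therefore equals $W(T)$. Since the costs per unit of flow are integers, it is attained at an integer vector (see Ahuja et al., 1993, Chapter 9).

Let $f$ solve (2) and (3), let $\pi$ be admissible, and direct each edge such that $\pi_k\ge\pi_l$. By (2),

$$
D(\pi)=\sum(\pi_k-\pi_l)(f_{kl}-1)\le\sum\big(|f_{kl}|-1\big)^+ .
$$

The inequality holds term by term, since $\pi_k-\pi_l>1$ occurs only on tight arcs, where $f_{kl}\le1$. For any optimal $f$ and any optimal $\pi$ there is equality in each term. Hence, for every arc,

$$
\pi_k>\pi_l\ \Longrightarrow\ f_{kl}\ge1,\qquad\qquad f_{kl}>1\ \Longrightarrow\ \pi_k>\pi_l. \tag{12}
$$

**Phases.** Let $T$ and $T'$ be the tight sets at two consecutive flow computations for $F$, and let $\pi$ be optimal for $T$. By (3) and (12), a tight arc with $\pi_k>\pi_l$ has $f_{kl}=1$, so it also belongs to $T'$. Thus $\pi$ is admissible for $T'$, and $W(T')\ge W(T)$. If the two values are equal, $\pi$ is optimal for $T'$ as well.

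A *phase* is a maximal sequence of consecutive computations with the same value of $W$. We have just seen that a single $\pi$ is optimal throughout a phase, and that an arc with $\pi_k>\pi_l$ stays tight for the rest of the phase once it is tight. By (12), each violation caused by a flow of this phase makes a new arc of this kind tight. So each phase causes at most $m_F$ violation times.

**The number of phases.** The numbers $|F|p_k$ are integers and $\pi$ can be chosen integral. Hence $W$ is a nonnegative multiple of $1/|F|$. The total supply is

$$
\tfrac12\sum_{k\in F}|p_k|\le\sum_{k\in F}|b_k|\le m .
$$

Removing directed cycles from a solution of (2) and (3) leaves a solution that decomposes into paths of at most $|F|-1$ edges. Therefore $W\le(|F|-1)m$, and there are at most $|F|(|F|-1)m+1\le n^2m$ phases.

The set $F$ thus has at most $n^2m\,m_F$ violation times on the segment. The fused sets are disjoint, so summing over them gives at most $n^2m^2$. Every iteration ends at a violation time or a breakpoint, and the algorithm stops at the last breakpoint. This gives the bound $B(n^2m^2+1)$. ∎
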